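# Varieties of idempotent medial groupoids: free algebras, classification and finite bases

Claude

*Autonomous unpublished manuscript*

**Annotation:** We classify all varieties of idempotent medial groupoids by two families of ideals in localizations of $\mathbb Z[\alpha]$ and construct their free algebras. Every such variety is finitely based, is generated by its finite members and has a decidable equational theory. The construction of free algebras works for Szendrei modes of any finite signature and shows that every finite Szendrei mode of finite signature is finitely based. If the signature is finite, all arities are at least two, and it is not a single binary operation, then there are continuum many varieties of Szendrei modes.

**Keywords:** Medial groupoid, mode, free algebra, finite basis problem, semiring.

**2010 Mathematics Subject Classification:** 08B05, 08B15, 08B20, 20N02.

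## 1. Introduction

A groupoid $(G,\cdot)$ is called *idempotent medial* if it satisfies
$$xx\approx x,\qquad (xy)(zt)\approx(xz)(yt). \tag{1}$$
Examples are weighted means, medial quandles, normal bands and differential groupoids.

Once the free algebra of a variety is known, the next problem is to find all its subvarieties and their free algebras. For the medial law the following results are known.

Free commutative medial groupoids are constructed by Ježek and Kepka [2]. In [1] Zhakhayev describes the multilinear part of the free commutative medial algebra as a sum of permutation modules. There a multilinear monomial is determined by the levels of its variables, that is, by its value under a generic linear operation. Ježek and Kepka also prove that idempotent medial groupoids embed into semimodules over commutative semirings [3].

Varieties of idempotent medial groupoids have been classified under additional identities. The case $xy\approx yx$ is treated in [4], the case $(xy)y\approx x$ in [5], and the case $x(yz)\approx xy$ in [6]. Further parts of the lattice of varieties are described in [7], [8]; see also the book [9]. As far as we know, the whole lattice has not been described, and the finite basis problem has been open even for finite idempotent medial groupoids.

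In this paper we solve both problems. Put $R=\mathbb Z[\alpha]$ and $\beta=1-\alpha$. If $xy$ is replaced by $\alpha x+\beta y$, a term $u$ becomes a linear form $\sum u_xx$ with $u_x\in R$. For $\varepsilon\in\{\alpha,\beta\}$, the *leading term* of a polynomial at $\varepsilon$ is its lowest term in powers of $1-\varepsilon$. A *code* consists of ideals $A^\varepsilon(\mu)$ of the two rings $R[\varepsilon^{-1}]$, indexed by leading terms $\mu$ and subject to four explicit conditions (Definition 3). We write $A^\varepsilon(s)$ for the ideal indexed by the leading term of $s$.

**Theorem 1.** *There is an inclusion-reversing bijection between varieties of idempotent medial groupoids and codes. The variety with code $A$ satisfies $u\approx v$ if and only if*
$$u_x-v_x\in A^\varepsilon(u_x)\cap A^\varepsilon(v_x)$$
*for every variable $x$ and for $\varepsilon=\alpha,\beta$.*

**Theorem 2.** *Let $\mathcal V$ be a variety of idempotent medial groupoids.*

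1. *$\mathcal V$ is defined by (1) and finitely many identities in two variables. In particular, there are only countably many such varieties.*
2. *$\mathcal V$ is generated by its finite members.*
3. *There is an algorithm which, from a finite basis of $\mathcal V$ and an identity, decides whether the identity holds in $\mathcal V$.*

Both theorems rest on a construction of free algebras that works for any number of operations. All signatures below are finite and nonempty, and all arities are at least two. The analogues of idempotent medial groupoids are the *Szendrei modes*, which are exactly the idempotent subreducts of semimodules over commutative semirings [10], [11]. Their terms are linear forms over a semiring $S$, defined in Section 2. The *coefficient pairs* of an identity $u\approx v$ are the pairs $(u_x,v_x)$.

**Theorem 3.** *Let $\mathcal V$ be the variety of Szendrei modes defined by a set $\Sigma$ of identities. Let $\sigma$ be the congruence of $S$ generated by the coefficient pairs of $\Sigma$. Then $\mathcal V$ satisfies $u\approx v$ if and only if $u_x\,\sigma\,v_x$ for all $x$. Thus the free algebra of $\mathcal V$ is obtained by reducing coefficients modulo $\sigma$.*

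*Within Szendrei modes, $\mathcal V$ is defined by its identities in two variables. Every finite Szendrei mode is finitely based.*

**Theorem 4.** *If the signature is not a single binary operation, there are $2^{\aleph_0}$ varieties of Szendrei modes. Hence some of them are not finitely based.*

The idea of describing a variety of modes by a semiring is not new. Kearnes [12] uses it to describe varieties of semilattice modes. Varieties of Szendrei differential modes are classified, and shown to be finitely based, in [13]. A general construction of a semiring from a variety of modes is given in [14]. The point of Theorem 3 is that the semiring determines the identities of *every* variety of Szendrei modes.

Idempotency cannot be dropped from Theorem 2. Lyndon's seven-element groupoid [15] is not finitely based, and it is medial because it satisfies $x(yz)\approx0$. Example 3 shows that the finite basis property also fails for varieties of the commutative medial algebras of [1].

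## 2. Free Szendrei modes

**Definition 1.** An algebra is a *Szendrei mode* if

- all its basic operations are idempotent;
- any two distinct basic operations $f,g$ commute:
$$f(g(x_{11},\dots,x_{1m}),\dots,g(x_{n1},\dots,x_{nm}))\approx g(f(x_{11},\dots,x_{n1}),\dots,f(x_{1m},\dots,x_{nm}));$$
- for each basic operation $f$ and all $i<j$, the value of $f(f(x_{11},\dots,x_{1n}),\dots,f(x_{n1},\dots,x_{nn}))$ does not change when $x_{ij}$ and $x_{ji}$ are interchanged.

For one binary operation these are the identities (1).

To each $n$-ary operation $f$ we attach a block of generators $\alpha_{f,1},\dots,\alpha_{f,n}$. Let $R$ be the commutative ring on all these generators with the relations $\sum_i\alpha_{f,i}=1$. A *monomial* is a product of generators, and $S\subset R$ is the semiring of finite sums of monomials, including $0$ and $1$. We write $a\le b$ if $b-a\in S$. Every monomial is $\le1$, so every element of $S$ is bounded by an integer.

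A monomial has *level* $h$ if it has degree $h$ in every block. The monomials of level $h$ are linearly independent in $R$. Every element of $S$ is a sum of monomials of level $h$ for all large $h$.

A *corner* is a monomial $\varepsilon$ of level $1$. Let $\chi_\varepsilon:R\to\mathbb Z$ be the homomorphism that sends the factors of $\varepsilon$ to $1$ and the other generators to $0$. If $s\in S$ is written at level $h\ge1$, then $\chi_\varepsilon(s)$ is the coefficient of $\varepsilon^h$.

Let $S^{(X)}$ be the free $S$-semimodule on $X$. Put
$$F(X)=\Big\{u\in S^{(X)}:\sum_x u_x=1\Big\},\qquad f(w_1,\dots,w_n)=\sum_i\alpha_{f,i}w_i .$$
The next lemma is essentially known [3], [10], [11]. We include a proof for completeness.

**Lemma 1.** *$F(X)$ is the free Szendrei mode on $X$.*

**Proof.** Clearly $F(X)$ is a Szendrei mode. Call a term *uniform of level $h$* if its tree is complete and has $h$ layers for each basic operation. Idempotency allows us to add layers, and commutation allows us to reorder them. By induction, every term is equivalent to a uniform term of any large level $h$.

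The leaves of such a term are indexed by tuples of words $(w_f)$ of length $h$. Each leaf has a monomial of level $h$ as its weight, and the weights sum to $1$. By linear independence, every element of $F(X)$ is the value of a uniform term. For the same reason, two uniform terms of level $h$ with equal values differ by a weight-preserving permutation of leaves.

It remains to derive these permutations from the axioms. They are generated by transpositions that change only one word $w_f$. Moving the layers of $f$ to the bottom, we may assume that $f$ is the only operation.

We use induction on $h$. For $h\le2$ the claim is trivial or is an axiom. Let $h\ge3$. By induction, leaves of equal weight with the same first letter can be transposed. Suppose that a weight involves letters $a\ne b$, and take a word $abcw$ of this weight. By symmetry between $a$ and $b$ we may assume $c\ne b$. Conjugate the transposition $(abcw,\ acbw)$ by the interchange of the subterms at $ab$ and $ba$. The result is $(bacw,\ acbw)$, which links words beginning with $a$ to words beginning with $b$. So all permutations of leaves of this weight are obtained. □

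From now on we identify terms with elements of $F(X)$, where $X$ is countably infinite. The following lemma is the main tool. It says that a congruence can be checked at the corners and, up to integer multiples, in the interior.

**Lemma 2.** *Let $\sim$ be a congruence of an $S$-semimodule, and let $u,v$ be two of its elements. Suppose that*

*(a) $Ku+u\sim Ku+v$ and $Kv+u\sim Kv+v$ for some integer $K\ge1$;*

*(b) for every corner $\varepsilon$ there are $e\ge0$ and $c\in S$ with $\chi_\varepsilon(c)=0$ and $cu+\varepsilon^eu\sim cu+\varepsilon^ev$.*

*Then $u\sim v$.*

**Proof.** Let $N\ge2K$ and $0\le j<N$. One of $N-j-1$ and $j$ is at least $K$, so (a) gives
$$(N-j)u+jv\sim(N-j-1)u+(j+1)v.$$
Hence $Nu\sim Nv$ for all $N\ge 2K$.

Put $m_k=1-\sum_\varepsilon\varepsilon^k$. By the multinomial formula, $m_k$ is the sum of all monomials of level $k$ that are not powers of corners, each taken with a coefficient at least $k$. Therefore $m_ku\sim m_kv$ for $k\ge2K$.

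Fix a corner $\varepsilon$. Write the element $c$ from (b) as a sum of $M$ monomials of level $h\ge\max(e,1)$. None of them is $\varepsilon^h$. For $k>\max(h,M)$, the element $\varepsilon^{k-h}c$ is a sum of $M$ monomials of level $k$, none of which is a power of a corner. Hence $\varepsilon^{k-e}c\le\varepsilon^{k-h}c\le m_k$. Multiplying (b) by $\varepsilon^{k-e}$ and adding $(m_k-\varepsilon^{k-e}c)u$, we obtain
$$m_ku+\varepsilon^ku\sim m_ku+\varepsilon^kv .$$
For large $k$ this holds for all corners. Therefore
$$u=m_ku+\sum_\varepsilon\varepsilon^ku\ \sim\ m_ku+\sum_\varepsilon\varepsilon^kv\ \sim\ m_kv+\sum_\varepsilon\varepsilon^kv=v.\qquad\square$$

## 3. Proof of Theorem 3

Let $\rho$ consist of the coefficient pairs of $\Sigma$ and their reverses. Let $\Sigma_2$ be the set of identities
$$px+(1-p)y\approx qx+(1-q)y,\qquad(p,q)\in\rho. \tag{2}$$
They follow from $\Sigma$ by identifying all variables but one.

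Coefficientwise congruence modulo $\sigma$ is a fully invariant congruence of $F(X)$ containing $\Sigma$. So every identity $u\approx v$ of $\mathcal V$ has $u_x\,\sigma\,v_x$ for all $x$. Conversely, assume that $u_x\,\sigma\,v_x$ for all $x$. We shall derive $u\approx v$ from $\Sigma_2$.

Let $\sim$ be the congruence of the semimodule $S^{(X)}$ generated by all substitution instances of (2). It is enough to prove $u\sim v$. Indeed, $u$ and $v$ are then joined by steps $w+cu'\to w+cv'$, where $w\in S^{(X)}$, $c\in S$, and $u'\approx v'$ is an instance of (2). These steps preserve the sum of the coefficients. Hence $w+cy$ is a term for a new variable $y$, and the step replaces $u'$ by $v'$ in the place of $y$.

We check the conditions of Lemma 2. Below, $x$ ranges over the $n$ variables that occur in $u$ or $v$.

*Condition (a).* Since $u_x\,\sigma\,v_x$, there is a chain $u_x=s_0,s_1,\dots,s_l=v_x$ with
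$$s_{j-1}=r_j+c_jp_j,\qquad s_j=r_j+c_jq_j,$$
where $r_j\in S$, $c_j$ is a monomial and $(p_j,q_j)\in\rho$. Put $g_x=\sum_jr_j$. For any term $B$,
$$s_{j-1}x+(1+g_x-s_{j-1})B=c_j\big(p_jx+(1-p_j)B\big)+r_jx+(1-c_j+g_x-r_j)B,$$
and the last coefficient lies in $S$. The same equality holds with $s_j,q_j$ in place of $s_{j-1},p_j$. Hence
$$u_xx+(1+g_x-u_x)B\ \sim\ v_xx+(1+g_x-v_x)B. \tag{3}$$
Sum (3) over $x$ and choose a positive integer $K\ge n-1+\sum_x g_x$. We get $KB+u\sim KB+v$. The choices $B=u$ and $B=v$ give (a).

*Condition (b).* Fix a corner $\varepsilon$ and write $\chi=\chi_\varepsilon$. On coefficients of terms, $\chi$ takes only the values $0$ and $1$.

*Case 1: $\chi(p)=\chi(q)$ for all $(p,q)\in\rho$.* Then $\chi$ is constant on $\sigma$-classes. There is a unique variable $z$ with $\chi(u_z)=\chi(v_z)=1$. For $x\ne z$ all members of the chain above have $\chi(s_j)=0$, so $\chi(g_x)=0$. Thus
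$$c=\sum_{x\ne z}(g_x+u_x+v_x)$$
satisfies $\chi(c)=0$. Consider the vectors
$$\sum_{x\ne z}w_xx+\Big(1+c-\sum_{x\ne z}w_x\Big)z,\qquad w_x\in\{u_x,v_x\}.$$
Two of them that differ in one $w_x$ are obtained from the two sides of (3), with $B=z$, by adding the same element of $S^{(X)}$. So they are all congruent, and in particular $cz+u\sim cz+v$.

Since $\chi(u_z)=1$, we have $\varepsilon^e\le u_z$ for some $e$. Multiplying by $\varepsilon^e$ and adding $c(u-\varepsilon^ez)$ gives (b).

*Case 2: $\chi(p)=1$ and $\chi(q)=0$ for some $(p,q)\in\rho$.* Put $c=Kq+K(1-p)$, so that $\chi(c)=0$. We apply, in turn, the first relation of (a) multiplied by $q$, the identity (2) with $x=v$, $y=u$, and the first relation of (a) multiplied by $1-p$:
$$cu+u\ \sim\ cu+qv+(1-q)u\ \sim\ cu+pv+(1-p)u\ \sim\ cu+v .$$
This is (b) with $e=0$.

By Lemma 2, $u\sim v$. This proves the criterion and shows that $\Sigma_2$ defines $\mathcal V$.

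Finally, let $\mathcal V$ be generated by a finite algebra. Its identities in $x,y$ form a congruence of finite index on the finitely generated algebra $F(\{x,y\})$. The signature is finite, so this congruence is finitely generated. Its generators and the identities of Definition 1 form a finite basis of $\mathcal V$. □

In particular, $\sigma$ depends only on $\mathcal V$, and we denote it by $\sigma(\mathcal V)$.

## 4. Leading terms and codes

In Sections 4–6 there is one binary operation $xy=\alpha x+\beta y$. The corners are $\alpha$ and $\beta$. For a corner $\varepsilon$ we put $\delta=1-\varepsilon$ and $R_\varepsilon=R[\varepsilon^{-1}]\subset\mathbb Z[[\delta]]$. When $\varepsilon$ is fixed, we omit it from the notation.

A nonzero polynomial of $R$ lies in $S$ if and only if it is positive on $(0,1)$. For the nontrivial implication, remove the factors $\alpha$ and $\beta$ and apply Pólya's theorem [16, Theorem 56]: if a form is positive on the closed standard simplex, then its product with a high power of the sum of the variables has positive coefficients.

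**Definition 2.** Let $a=m\delta^i+(\text{higher powers of }\delta)$ be an element of $R_\varepsilon$, with $m\ne0$. Its *order* is $\operatorname{ord}a=i$, its *leading coefficient* is $m$, and its *leading term* is $\lambda(a)=m\delta^i$. We put $\lambda(0)=0$ and $\operatorname{ord}0=\infty$.

The leading terms of elements of $S$ form the set
$$\Lambda_\varepsilon=\{0\}\cup\{m\delta^i:\ m\ge1,\ i\ge0\}.$$
We order it linearly by size for small $\delta>0$. Thus $0$ is the least element, and $m\delta^i\preceq n\delta^j$ means that $i>j$, or $i=j$ and $m\le n$.

**Lemma 3.** *Let $d\in R$.*

1. *If $0\ne s\in S$ and $\lim_{\delta\to0+}d/s\ge-1$ (the value $+\infty$ is allowed), then $s+\varepsilon^kd\in S\setminus\{0\}$ for all large $k$. In particular, if $a,s\in S$ and $\lambda(a)\preceq\lambda(s)$, then $\varepsilon^ka\le s$ for all large $k$.*
2. *If $d$ has a positive leading coefficient, or $\operatorname{ord}d\ge n$, then $d+M\delta^n\in S$ for all large integers $M$.*

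**Proof.** 1. For some $M$ we have $-d/s\le1+M\delta$ when $0<\delta\le1/2$, and $-d/s\le M\varepsilon^{-M}$ when $1/2\le\delta<1$. Hence $-\varepsilon^kd/s<1$ on $(0,1)$ for large $k$. For the last assertion take $d=-a$; if $s=0$, then $a=0$.

2. The function $-d/\delta^n$ is bounded above on $(0,1)$. □

Let $\sigma$ be any congruence of $S$. For $\mu\in\Lambda_\varepsilon$ define the ideal of $R_\varepsilon$
$$A_\sigma^\varepsilon(\mu)=\big\langle\, b-a:\ a\,\sigma\,b,\ \lambda(a)\preceq\mu\,\big\rangle. \tag{4}$$
For $s\in S$ we write $A^\varepsilon_\sigma(s)$ instead of $A^\varepsilon_\sigma(\lambda(s))$.

**Lemma 4.** *Let $s,s'\in S$.*

1. *If $s\,\sigma\,s'$, then $A^\varepsilon_\sigma(s)=A^\varepsilon_\sigma(s')$.*
2. *We have $s\,\sigma\,s'$ if and only if $s'-s\in A^\varepsilon_\sigma(s)\cap A^\varepsilon_\sigma(s')$ for both corners $\varepsilon$.*

**Proof.** 1. Let $a\,\sigma\,b$ and $\lambda(a)\preceq\lambda(s')$. For large $k$ we have $\varepsilon^ka\le s'$, so $s'$ is congruent to $s'+\varepsilon^k(b-a)$. Both elements are congruent to $s$, so their difference lies in $A_\sigma(s)$. Hence $b-a\in A_\sigma(s)$ and $A_\sigma(s')\subseteq A_\sigma(s)$. The reverse inclusion is symmetric.

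2. Necessity is clear. For sufficiency, assume first that $s,s'\ne0$. Fix $\varepsilon$. Let $\mu$ be the smaller of $\lambda(s),\lambda(s')$, and let $i=\operatorname{ord}\mu$. Clearing denominators and expanding coefficients into monomials, we obtain
$$\varepsilon^e(s'-s)=\sum_j\pm d_j,\qquad d_j=b_j-a_j\ne0,\quad a_j\,\sigma\,b_j,\quad\lambda(a_j)\preceq\mu .$$
If the leading coefficient of $d_j$ is negative, then $\lambda(b_j)\preceq\lambda(a_j)$ and we interchange $a_j$ and $b_j$. So we may assume that every $d_j$ has a positive leading coefficient.

Let $P$ be the additive monoid of those $r\in R$ for which $r+M\delta^{i+1}\in S$ for large $M$. For $r,r'\in P$, write $r\equiv r'$ if $(r+M\delta^{i+1})\,\sigma\,(r'+M\delta^{i+1})$ for large $M$. This is a congruence of $P$.

By Lemma 3(2), $P$ contains $d_j$. It also contains $\varepsilon^es-a_j$ and $\varepsilon^es'-a_j$, since each of these has a positive leading coefficient or has order greater than $i$. Therefore
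$$\varepsilon^es\equiv\varepsilon^es+d_j,\qquad\varepsilon^es'\equiv\varepsilon^es'+d_j .$$
Let $d^+$ and $d^-$ be the sums of the $d_j$ that occur with the signs $+$ and $-$. Then
$$\varepsilon^es\equiv\varepsilon^es+d^+=\varepsilon^es'+d^-\equiv\varepsilon^es'.$$
So for a large $M$ we have $(M\delta^{i+1}+\varepsilon^es)\,\sigma\,(M\delta^{i+1}+\varepsilon^es')$.

Let $w\in\{s,s'\}$. By Lemma 3(1), $\varepsilon^kM\delta^{i+1}\le M\delta w$ for large $k$. Hence, for all large $l$,
$$(M\delta w+\varepsilon^ls)\ \sigma\ (M\delta w+\varepsilon^ls'). \tag{5}$$
We may take the same $M$ and $l$ for both corners. With $w=s$, relation (5) is condition (b) of Lemma 2.

Next, $1=(\alpha+\beta)^{2l}$ is a sum of $4^l$ monomials of the form $c\varepsilon^l$, where $\varepsilon$ is a corner and $c$ is a monomial. Since $c\delta\le1$, relation (5) gives $(Mw+c\varepsilon^ls)\,\sigma\,(Mw+c\varepsilon^ls')$. Summing these relations, we obtain condition (a) with $K=4^lM$. Thus $s\,\sigma\,s'$ by Lemma 2.

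Finally, let $s=0\ne s'$. Then $A^\varepsilon_\sigma(0)\ne0$, so $0\,\sigma\,b$ for some $b\ne0$. The element $s'-b$ lies in $A^\varepsilon_\sigma(0)$ for both corners, and hence in all the ideals (4). By the case already proved, $s'\,\sigma\,b\,\sigma\,0$. □

We now list the conditions that characterize the families arising from varieties.

**Definition 3.** A *code* is a family of ideals $A^\varepsilon(\mu)\subseteq R_\varepsilon$, where $\varepsilon\in\{\alpha,\beta\}$ and $\mu\in\Lambda_\varepsilon$, with the following properties. There is an ideal $J$ of $R$ such that (C1)–(C3) hold at each corner, and (C4) holds.

- **(C1)** $A(\mu)\subseteq A(\nu)$ for $\mu\preceq\nu$, and $\delta A(\mu)\subseteq A(\delta\mu)$.
- **(C2)** If $A(\mu)$ contains an element of finite order $j\le\operatorname{ord}\mu$, then $A(n\delta^j)\subseteq A(\mu)$ for all $n\ge1$.
- **(C3)** One of two alternatives holds:
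  - $J\subseteq\delta R$, and $\bigcup_mA(m\delta)=A(n)=JR_\varepsilon$ for all integers $n\ge1$;
  - $J+\delta R=R$, and $A(\mu)=JR_\varepsilon$ for all $\mu\ne0$.
- **(C4)** The ideals $A^\alpha(0)$ and $A^\beta(0)$ are both zero, or they contain a common nonzero element of $S$.

Codes are ordered by termwise inclusion.

**Lemma 5.** *Suppose that a family of ideals satisfies (C1) and (C2), and that $A(m\delta^i)\not\subseteq\delta^iR_\varepsilon$. Then all the ideals $A(n\delta^l)$ with $l\ge i-1$ and $n\ge1$ coincide.*

**Proof.** The ideal $A(m\delta^i)$ contains an element of order $i-1$. By (C1), for each $l\ge i-1$ the ideal $A(m\delta^{l+1})$ contains an element of order $l$. By (C2) and (C1),
$$A(n\delta^l)\subseteq A(m\delta^{l+1})\subseteq A(n\delta^l)$$
for all $n$. The claim follows. □

## 5. Proof of Theorem 1

To a variety $\mathcal V$ we assign the family (4) for $\sigma=\sigma(\mathcal V)$. By Theorem 3 and Lemma 4(2), the identities of $\mathcal V$ are given by the criterion in Theorem 1. Hence $\mathcal V\subseteq\mathcal W$ if and only if the family of $\mathcal W$ is contained termwise in that of $\mathcal V$. It remains to show that the families obtained are exactly the codes.

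*The family $A=A_\sigma$ is a code.* Conditions (C1) and (C4) follow directly from (4).

For (C2), suppose that $A(\mu)$ contains an element of finite order $j\le\operatorname{ord}\mu$. Then some generator $d=b-a$ in (4) has order $j'\le j$. Interchanging $a$ and $b$ if necessary, we may assume that its leading coefficient is positive. If $s\in S$ and $\lambda(s)\succeq\mu$, then $s\,\sigma\,(s+\varepsilon^kd)$ for large $k$, by Lemma 3(1). Start from $s=\mu$ and repeat this step. We obtain elements congruent to $\mu$ that have order $j'$ and arbitrarily large leading coefficients. Now (C2) follows from Lemma 4(1) and (C1).

For (C3), let $J$ be the ideal generated by all $b-a$ with $a\,\sigma\,b$. It is already generated by the differences $q-p$, where $(p,q)$ is a coefficient pair of an identity of $\mathcal V$. By (2), $(1-p,1-q)$ is then also such a pair. The union of all the $A(\mu)$ is $JR_\varepsilon$.

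If $\chi_\varepsilon(p)=\chi_\varepsilon(q)$ for all these pairs, then $J\subseteq\delta R$, and $J$ is generated by the differences with $\chi_\varepsilon(p)=0$. Each of these lies in some $A(m\delta)$, which gives the first alternative. Otherwise some pair has $\chi_\varepsilon(p)=1$ and $\chi_\varepsilon(q)=0$. Then $J+\delta R=R$, and the element $p-q$ of order $0$ lies in some $A(m\delta)$. Lemma 5 with $i=1$ gives the second alternative.

*Every code $A$ comes from a variety.* For $s,s'\in S$, write $s\,\tau\,s'$ if $s'-s\in A^\varepsilon(s)\cap A^\varepsilon(s')$ for both corners.

Suppose that $s\,\tau\,s'$ and $\lambda(s)\prec\lambda(s')$. Then $s'-s\in A(s)$ has order $\operatorname{ord}s'\le\operatorname{ord}s$, so $A(s)=A(s')$ by (C2) and (C1). Thus $\tau$-related elements have the same ideals, and $\tau$ is an equivalence. By (C1), it is preserved by addition of elements of $S$ and by multiplication by $\alpha$ and $\beta$. So $\tau$ is a congruence.

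Let $\mathcal V$ be defined by all identities whose coefficient pairs lie in $\tau$, and let $\sigma=\sigma(\mathcal V)$. Then $\sigma\subseteq\tau$, so $A_\sigma(\mu)\subseteq A(\mu)$. We fix $\varepsilon$ and prove the reverse inclusion in three cases.

*Case 1: $\mu=m\delta^i$ with $i\ge1$.* The ideal $A(\mu)$ is generated by elements $d\in J$ that have a positive leading coefficient and satisfy $\chi_\varepsilon(d)\in\{0,1\}$. In the first alternative of (C3) this is clear. In the second, take $d_0\in J$ with $\chi_\varepsilon(d_0)=1$ together with the elements $\pm(d-\chi_\varepsilon(d)d_0)$, $d\in J$.

Fix such a generator $d$. Put $a=\varepsilon^e\mu$, with $e$ so large that $1-a\in S\setminus\{0\}$, and put $b=a+\varepsilon^kd$. By Lemma 3(1), both $b$ and $1-b$ lie in $S\setminus\{0\}$ for large $k$. We claim that $a\,\tau\,b$ and $(1-a)\,\tau\,(1-b)$ for large $k$.

At the corner $\varepsilon$ we have $b-a\in A(\mu)=A(a)\subseteq A(b)$. Also $A(1-a)=A(1-b)=JR_\varepsilon$ by (C3), because in the first alternative $1-a$ and $1-b$ have order $0$.

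At the other corner $\delta$ we have $J\subseteq A^\delta(1)$, so $b-a=\varepsilon^kd\in A^\delta(\varepsilon^k)$ by (C1). For large $k$, the leading terms of $a,b,1-a,1-b$ at this corner do not depend on $k$ and exceed $\varepsilon^k$. This proves the claim.

Hence $\mathcal V$ satisfies $ax+(1-a)y\approx bx+(1-b)y$, and therefore $d\in A_\sigma(\mu)$.

*Case 2: $\mu$ has order $0$.* By (C3) and Case 1, $A(\mu)=\bigcup_mA(m\delta)\subseteq A_\sigma(\mu)$.

*Case 3: $\mu=0$.* We may assume that $A(0)\ne0$. Take a nonzero $b\in S$ in $A^\alpha(0)\cap A^\beta(0)$. After multiplying it by a power of $\alpha\beta$, we have $b\le1$. Then $0\,\tau\,b$ and $1\,\tau\,(1-b)$, so $\mathcal V$ satisfies $y\approx bx+(1-b)y$. Thus $0\,\sigma\,b$. By Lemma 4(1) and the previous cases,
$$A_\sigma(0)=A_\sigma(b)=A(b)\supseteq A(0).\qquad\square$$

## 6. Proof of Theorem 2

1. We show that every ascending chain of codes stabilizes. It suffices to do so at a fixed corner $\varepsilon$. The ideals $A(0)$ stabilize because $R_\varepsilon$ is Noetherian. For a fixed order $l$, condition (C1) shows that
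$$\bigoplus_{m\ge1}A(m\delta^l)\,\eta^m$$
is an ideal of $R_\varepsilon[\eta]$. So the ideals of order $l$ stabilize simultaneously for all $m$.

Suppose that some member of the chain has $A(m\delta^i)\not\subseteq\delta^iR_\varepsilon$. Then so do all later members. By Lemma 5, their ideals $A(\mu)$ with $\mu\neq0$ are determined by the finitely many orders $l\le i-1$. So the chain stabilizes.

Otherwise every member satisfies $A(m\delta^i)\subseteq\delta^iR_\varepsilon$ for all $m$ and $i$. Then by (C1)
$$\bigoplus_{i\ge0,\ m\ge1}\delta^{-i}A(m\delta^i)\,\xi^i\eta^m$$
is an ideal of $R_\varepsilon[\xi,\eta]$. The chain stabilizes by Hilbert's basis theorem.

By Theorem 1, there is no infinite strictly descending chain of varieties. By Theorem 3, $\mathcal V$ is defined by (1) and its identities in two variables. If no finite subset of these sufficed, adding them one at a time would produce such a chain.

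2. Let $u\approx v$ fail in $\mathcal V$, and put $\sigma=\sigma(\mathcal V)$. For some variable $z$, the elements $s=u_z$ and $s'=v_z$ are not congruent. It suffices to find a congruence $\tau\supseteq\sigma$ of finite index that separates them. Indeed, $S/\tau$ with the operation $\alpha x+\beta y$ is then a finite member of $\mathcal V$. The identity $u\approx v$ fails in it when $z=1$ and all other variables are $0$.

If one of $s,s'$ is zero and the $\sigma$-class of zero is $\{0\}$, let $\tau$ have the two classes $\{0\}$ and $S\setminus\{0\}$. Otherwise we may replace $s,s'$ by congruent nonzero elements. By Lemma 4(2) and symmetry, we may assume that $s'-s\notin A^\varepsilon(s)$ for some $\varepsilon$.

Finitely generated commutative rings are residually finite. So there is an ideal $I\supseteq A^\varepsilon(s)$ of finite index in $R_\varepsilon$ with $s'-s\notin I$. Put
$$D=\{w\in S:A^\varepsilon(w)\subseteq I\},\qquad
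\varphi(w)=\begin{cases}w+I,&w\in D,\\ *,&w\notin D.\end{cases}$$
By Lemma 4, $\varphi$ is constant on $\sigma$-classes. Since $s\in D$, we have $\varphi(s)\ne\varphi(s')$.

Write $w\,\tau\,w'$ if $\varphi(cw+r)=\varphi(cw'+r)$ for all $c,r\in S$. This is a congruence that contains $\sigma$ and separates $s$ from $s'$.

It remains to bound its index. Let $j$ be the least order of an element of $D$; it is finite because $0\ne s\in D$. By (C1), $D$ contains all elements of $S$ of order greater than $j$. Of the elements of order $j$, it contains either those with leading coefficient at most some $n$, or all of them; in the latter case put $n=0$. Leading terms do not cancel in $S$. Hence, for given $c$ and $r$, the value $\varphi(cw+r)$ is determined by three data:

- the class $w+I$;
- the minimum of $\operatorname{ord}w$ and $j+1$;
- the minimum of the leading coefficient of $w$ and $n+1$, which is needed only if $\operatorname{ord}w\le j$.

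Each takes finitely many values, so $\tau$ has finite index.

3. Enumerate in parallel the consequences of the basis and the finite groupoids that satisfy it. By part 2, either the given identity appears among the consequences or a finite counterexample appears. □

## 7. Proof of Theorem 4

By the assumption on the signature, we can choose a corner $\varepsilon$ and two distinct generators $a,b$ that are not among its factors. For a real number $w>0$, put $\nu(a)=1$, $\nu(b)=w$, and $\nu=0$ on the other generators.

Every block has a generator with $\nu=0$, so raising the level of a sum of monomials does not change its least weight. Therefore $\nu$ extends to a semiring homomorphism
$$S\to(\mathbb R_{\ge0}\cup\{\infty\},\min,+).$$
Let $G_w$ be the set $\mathbb R$ with the operations
$$f(x_1,\dots,x_n)=\min_i\big(x_i+\nu(\alpha_{f,i})\big).$$
It is a Szendrei mode, and a term $u$ acts on it as $\min_x(x+\nu(u_x))$. So $G_w$ satisfies $u\approx v$ if and only if $\nu(u_x)=\nu(v_x)$ for all $x$.

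For positive integers $k,l$ put $p=\varepsilon(a^k+b^l)$ and $q=\varepsilon b^l$. The monomials $\varepsilon a$ and $\varepsilon b$ are bounded by two distinct corners different from $\varepsilon$. Hence $q\le p\le1-\varepsilon$, and $\nu(1-p)=\nu(1-q)=0$. Also $\nu(p)=\min(k,lw)$ and $\nu(q)=lw$.

Thus $G_w$ satisfies $px+(1-p)y\approx qx+(1-q)y$ if and only if $w\le k/l$. So distinct values of $w$ give distinct varieties. There are at most $2^{\aleph_0}$ varieties in all, and only countably many of them are finitely based. □

## 8. Examples

**Example 1.** Consider the commutative varieties. Here $\alpha-\beta\in J$, so the second alternative of (C3) holds at both corners. The code is determined by the ideal $J\ni2\alpha-1$ and by the alternative chosen in (C4).

The ideal $J=(2\alpha-1)$ contains no nonzero element of $S$ and gives one variety. Each ideal $J=(2\alpha-1,n)$, with $n$ a positive odd integer, gives two varieties. This is the classification of [4].

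**Example 2.** The identity $x(yz)\approx xy$ holds if and only if $\beta^2\in A^\varepsilon(0)$ for both corners. Then all the ideals at the corner $\beta$ are unit ideals. At the corner $\alpha$, condition (C2) gives $A(\mu)=A(0)$ whenever $\operatorname{ord}\mu\ge2$.

The second alternative of (C3) at the corner $\alpha$ gives the trivial variety. In the first alternative,
$$A(m\beta)=(\beta^2,\ k_m\beta),\qquad m\ge0,$$
with integers $k_m\ge0$. By (C2), the sequence $k_m$ is constant from its first nonzero term on. So a proper nontrivial subvariety is given by an index $m\ge0$ and a period $k\ge1$. It is defined by $xy^{m+k}\approx xy^m$, where $xy^m=(\cdots(xy)\cdots)y$. This is the classification of [6].

**Example 3.** Consider commutative medial algebras over a field, as in [1]. The free algebra has a basis consisting of the classes of monomials modulo commutativity and mediality. Both laws preserve the number of inner vertices on each level of the tree of a monomial.

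For $k\ge1$, let $w_k$ be a multilinear monomial for which these numbers are $1,2,1,\dots,1,2$, with $k$ ones between the twos. The consequences of $w_k=0$ are spanned by monomials that have two levels at distance $k+1$, each with at least two inner vertices. The monomial $w_l$ has no such levels if $l\ne k$. So the identities $w_k=0$ are independent, and there are continuum many varieties of commutative medial algebras.

## References

1. Zhakhayev B.K. Article on the free commutative medial algebra as a module of the symmetric group // Matematicheskii Zhurnal (Almaty). – 2017. – V. 17, No. 2.
2. Ježek J., Kepka T. Free entropic groupoids // Comment. Math. Univ. Carolinae. – 1981. – V. 22. – P. 223–233.
3. Ježek J., Kepka T. Medial groupoids // Rozpravy ČSAV. – 1983. – V. 93, No. 2.
4. Ježek J., Kepka T. The lattice of varieties of commutative abelian distributive groupoids // Algebra Universalis. – 1975. – V. 5. – P. 225–237.
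5. Roszkowska B. The lattice of varieties of symmetric idempotent entropic groupoids // Demonstratio Math. – 1987. – V. 20. – P. 259–275.
6. Romanowska A., Roszkowska B. On some groupoid modes // Demonstratio Math. – 1987. – V. 20. – P. 277–290.
7. Dudek J. On varieties of groupoid modes // Demonstratio Math. – 1994. – V. 27, No. 3–4.
8. Romanowska A. Varieties of binary modes. Abstract, Mile High Conference. – Denver, 2005.
9. Romanowska A., Smith J.D.H. Modes. – Singapore: World Scientific, 2002.
10. Stronkowski M.M. Embedding entropic algebras into semimodules and modules // Internat. J. Algebra Comput. – 2009. – V. 19. – P. 1025–1047.
11. Stanovský D. Idempotent subreducts of semimodules over commutative semirings // Rend. Semin. Mat. Univ. Padova. – 2009. – V. 121. – P. 33–43.
12. Kearnes K.A. Semilattice modes I: the associated semiring // Algebra Universalis. – 1995. – V. 34. – P. 220–272.
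13. Pilitowska A., Romanowska A., Stanovský D. Varieties of differential modes embeddable into semimodules // Internat. J. Algebra Comput. – 2009. – V. 19. – P. 669–680.
14. Pilitowska A., Romanowska A. Embedding modes into semimodules, Parts I–III // Demonstratio Math. – 2011. – V. 44.
15. Lyndon R.C. Identities in finite algebras // Proc. Amer. Math. Soc. – 1954. – V. 5. – P. 8–9.
16. Hardy G.H., Littlewood J.E., Pólya G. Inequalities. 2nd ed. – Cambridge: Cambridge University Press, 1952.
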